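\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Risk}{\mathrm{Risk}}

\title{Calibrated Subspaces for Kernel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair subspace lets a modeler choose any of its member functions and still meet a fairness criterion. Calibration has been excluded from this approach because a constant model violates it whenever base rates differ. We show that there are nevertheless subspaces in which \emph{every nonzero member is exactly calibrated}, and we determine how large they can be. For normally distributed representations, the largest dimension is of order $\min_j\rho_j^{-1/j}$, where $\rho_1\ge\rho_2\ge\cdots$ are the canonical correlations between the label and the protected attribute. For elliptically contoured representations, under nondegeneracy conditions, it is $0$, $3$ or $\infty$. Three dimensions cost no accuracy relative to a single calibrated score. A fourth imposes a connectedness condition, and further dimensions cost nothing more. As an application, we obtain Gaussian process priors whose sample paths are exactly calibrated.
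\end{abstract}

\section{Introduction}

Risk scores inform decisions about credit, medical care and bail, and a given score should mean the same thing in every protected group. For a score $T$, a label $Y$ and a protected attribute $S$, this is the \emph{calibration} or \emph{sufficiency} condition $Y\ci S\mid T$ \cite{Chou,KMR}.

Tan, Yeom, Fredrikson and Talwalkar \cite{Tan} proposed to enforce fairness through the hypothesis space. They seek a subspace of a reproducing kernel Hilbert space (RKHS) all of whose members are fair, and their analysis assumes elliptically contoured or normal features. Their method covers several criteria, but they set calibration aside. Every subspace contains a constant model, and a constant is calibrated only if $Y\ci S$.

In this work, we ask what happens when that one model is exempted. Can all the other members of a subspace be calibrated, and in how many dimensions? One might expect the answer to be one dimension, since merging the level sets of a calibrated score usually destroys calibration. This expectation is correct for finitely valued representations, but it fails for continuous ones. We answer the question under both distributional assumptions of \cite{Tan}.

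For normal representations, dimension $r$ requires the $j$-th canonical correlation between $Y$ and $S$ to be $O(r^{-j})$ for every $j$. Up to constants, this condition is also sufficient. For $j=1$ the bound is $1/(2r-1)$, and its constant is asymptotically sharp.

For elliptical representations, the dependence between $Y$ and $S$ need not be weak, and the obstruction is topological. We characterize the optimal risk in every dimension and show that it can change only between dimensions three and four.

\paragraph{Outline}
Section~\ref{sec:form} defines calibrated subspaces and gives an explicit family. Section~\ref{sec:dim} states the two main theorems. Section~\ref{sec:gp} applies them to Gaussian processes (GPs), and Section~\ref{sec:ex} works through examples. The appendix contains the proofs.

\paragraph{Additional Related Work}
Lechner et al.\ \cite{Lechner} prove impossibility results for fair representations, including one for predictive rate parity. Conflicts between calibration and other criteria appear in \cite{Chou,KMR} and, in a kernel formulation, in \cite{Smola}. Ravfogel et al.\ \cite{Rav} study representations that guard against linear models, with the aim of hiding $S$.

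The positive results on calibration that we know of concern selected predictors. Multicalibration \cite{HKRR} produces one calibrated score, and scores with nearly optimal risk are nearly calibrated \cite{Liu}. Closest to our goal, Shui et al.\ \cite{Shui} learn representations that target sufficiency for the \emph{optimal} downstream predictor. Thresholding need not preserve sufficiency \cite{Canetti}, and Benger and Ligett \cite{BL} find optimal classifiers that do satisfy it. We know of no earlier construction or dimension bound for spaces in which all nonzero models are calibrated despite unequal base rates.

We borrow the description of a signal by its posteriors \cite{Blackwell}, the canonical expansion of a bivariate law \cite{Lancaster}, and Gaussian splitting \cite{RY}. Recovering a spherical law from its projection is classical \cite{Schoenberg,Eaton}. Here we do it for matrix-valued laws whose projections must have rank one.

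\section{Using Subspaces to Formulate Calibration}
\label{sec:form}

Let $X$ be the feature vector, and let $Y$ and $S$ take values in finite sets $\mathcal Y$ and $\mathcal S$ of size at least two. Several protected attributes can be combined into one $S$. Define the prior and posterior matrices
\[
M_{ys}=\Pr(Y=y,S=s),\qquad \Pi_{ys}=\Pr(Y=y,S=s\mid X).
\]
We assume that $M$ has positive entries and write $p,q$ for its marginals. Matrices carry the Frobenius inner product. Our general constructions use the following condition.

\begin{assu}\label{as}
The smallest eigenvalue $\lambda$ of the operator $\Sigma:A\mapsto\E[\langle\Pi,A\rangle\Pi]$ is positive. Equivalently, the conditional laws of $X$ given the values of $(Y,S)$ are linearly independent.
\end{assu}

\subsection{Calibrated Representations}

A \emph{score} is a random variable $T$ computed from $X$ and an independent random seed. Its \emph{posterior} is $\E[\Pi\mid T]$, the conditional law of $(Y,S)$ given $T$. Thus $T$ is calibrated exactly when its posterior almost surely has rank one. In that case the single map $t\mapsto\Pr(Y=\cdot\mid T=t)$ gives correct probabilities in every group.

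A \emph{representation} is a score $Z$ with values in $\R^r$. Its \emph{members} are the linear models $\theta^\top Z$, which form the RKHS with feature map $Z$. We call $Z$ a \emph{calibrated representation} if
\begin{equation}\label{eq:cal}
Y\ci S\mid \theta^\top Z\qquad\text{for every }\theta\ne0.
\end{equation}
This property is preserved by invertible affine maps and by dropping coordinates.

The seed is unnecessary under a dimension reduction assumption like that of \cite{Tan}. Suppose that $X$ has a density and $(Y,S)\ci X\mid B^\top X$, where $B$ has fewer columns than rows. The conditional probability integral transform of a remaining coordinate is uniform and independent of $(B^\top X,Y,S)$. Using it as the seed makes our constructions deterministic.

The following family shows that \eqref{eq:cal} is compatible with any odds ratio, any dimension and high accuracy.

\begin{proposition}\label{pr:ex}
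Let $Y,S\in\{0,1\}$, labeled so that $\Omega=M_{11}M_{00}/(M_{10}M_{01})\ge1$. Choose $a\ge0$ with $(1+a)^2=(1+2a)\Omega^2$, and set $\tau_{ys}=1+a(y+s)$. For any $r$ and $v\in\R^r$, suppose that
\[
Z\mid(Y=y,S=s)\ \sim\ \mathcal N\!\left((2y-1)\frac{\sqrt{\tau_{y0}\tau_{y1}}}{\tau_{ys}}\,v,\ \frac{I_r}{\tau_{ys}}\right).
\]
Then \eqref{eq:cal} holds. The error of predicting $Y$ from the sign of $v^\top Z$ tends to zero as $\|v\|\to\infty$.
\end{proposition}

\subsection{The Role of Continuity and Linearity}

The phenomenon disappears if the representation is finitely valued, or if quadratic models of a score with a density are allowed. It is therefore model-aware in an essential way.

\begin{proposition}\label{pr:no}
Suppose that $Y$ and $S$ are dependent.
\begin{enumerate}
\item[(a)] No finitely valued representation of dimension $r\ge2$ is calibrated.
\item[(b)] If a real calibrated score $T$ has a density, then $(T-c)^2$ is not calibrated for some $c\in\R$.
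\end{enumerate}
\end{proposition}

\section{Computing the Dimension of the Hypothesis Space}
\label{sec:dim}

\subsection{Normal Representations}

We call $Z$ \emph{normal} if its law in the whole population is a nondegenerate Gaussian. Let $n=\min(|\mathcal Y|,|\mathcal S|)-1$. The singular value decomposition gives
\begin{equation}\label{eq:svd}
M_{ys}=p_yq_s\Big(1+\sum_{j=1}^n\rho_j\,\xi_j(y)\zeta_j(s)\Big),\qquad \rho_1\ge\dots\ge\rho_n\ge0,
\end{equation}
where $(\xi_j)$ and $(\zeta_j)$ are centered and orthonormal in $L^2(p)$ and $L^2(q)$. The canonical correlations $\rho_j$ are the cosines of the principal angles between the centered functions of $Y$ and those of $S$. For binary variables, $\rho_1=|\mathrm{Corr}(Y,S)|$.

\begin{theorem}\label{th:normal}
There are constants $C_j$ depending only on $j$, and $c_0>0$ depending only on $|\mathcal Y|$ and $|\mathcal S|$, such that the following hold.
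\begin{enumerate}
\item[(a)] If a normal calibrated representation of dimension $r$ exists, then
\[
\rho_j\le C_j\,r^{-j}\quad\text{for all }j,\qquad\text{and}\qquad \rho_1\le\frac1{2r-1}.
\]
\item[(b)] Under Assumption~\ref{as}, if $\rho_j\le c_0\lambda^2r^{-j}$ for all $j$, then such a representation exists. It can be chosen so that $\mathrm{Var}\,\E[\xi_1(Y)\mid\theta^\top Z]=c_0\lambda^2/r$ for every $\theta\neq0$.
\item[(c)] For every $\eta>0$ and all large $r$, some data distribution with $\rho_1\ge(1-\eta)/(2r)$ has a normal calibrated representation of dimension $r$. The sets $\mathcal Y,\mathcal S$ depend only on $\eta$.
\end{enumerate}
\end{theorem}

Hence, when $Y$ and $S$ are dependent, the largest dimension $r_\star$ satisfies
\[
\Big\lfloor\min_j\,(c_0\lambda^2/\rho_j)^{1/j}\Big\rfloor\ \le\ r_\star\ \le\ \min_j\,(C_j/\rho_j)^{1/j}.
\]
The explained variance in (b) has the best order that all members can share. Indeed, by Bessel's inequality, one of $r$ independent members explains at most a fraction $1/r$ of the variance.

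Part (a) applies to any subspace of any RKHS whose members are jointly normal. Near-normality of projections \cite{DF} is the reason given in \cite{Tan} for passing from zero correlation to independence. Exact normality, it turns out, limits calibration.

\subsection{Elliptical Representations and the Trade-off with Accuracy}

We call $Z$ \emph{elliptical} if it is an invertible affine image of $RU$, where $U$ is uniform on the unit sphere and $R>0$ is independent of $U$. This again restricts only the law in the whole population.

Fix a loss $\ell(a,y)\in[0,1]$ for taking action $a$ on label $y$. The risk of the best group-blind decision based on $T$ is
\[
\Risk(T)=\E\,H\big(\E[\Pi\mid T]\big),\qquad H(N)=\inf_a\sum_{y,s}N_{ys}\,\ell(a,y).
\]
Every posterior lies in the convex hull $\K$ of the support of $\Pi$. Under Assumption~\ref{as}, $M$ is interior to $\K$ within the probability simplex. To avoid boundary effects, we work with \emph{noisy} scores, meaning that
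\[
\Pr(T\in\cdot\mid\Pi)\ge c\,\Pr(T\in\cdot)\quad\text{almost surely, for some }c>0.
\]
The constant may be arbitrarily small. Functions of noisy scores are noisy. The posteriors of a noisy score lie in the compact set $cM+(1-c)\K\subset\operatorname{int}\K$. If the score is also calibrated, they lie in
\[
\Oc=\{N\in\operatorname{int}\K:\operatorname{rank}N=1\},
\]
an open subset of the manifold of positive product laws. We call a noisy calibrated score \emph{connected} if its posterior lies almost surely in one connected component of $\Oc$.

\begin{theorem}\label{th:ell}
Suppose that Assumption~\ref{as} holds and $M$ has full rank. Let $\eta>0$.
\begin{enumerate}
\item[(a)] For every noisy calibrated score $T$, there is a noisy elliptical calibrated representation of dimension $3$ whose nonzero members all have risk at most $\Risk(T)+\eta$.
\item[(b)] If $T$ is connected, the same holds in every dimension $r$. One can take $Z=\sigma\,(G_1,\dots,G_r)$, where the score $\sigma>0$ does not depend on $r$ and the $G_i$ are independent standard normal seeds.
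\item[(c)] Every nonzero member of a noisy elliptical calibrated representation of dimension $r\ge4$ is connected.
\end{enumerate}
\end{theorem}

For a binary label, full rank says that the base rates are not all equal. Let $\mathcal R_r$ be the infimum of the risks of nonzero members of noisy elliptical calibrated representations of dimension $r$, with $\inf\emptyset=\infty$. Theorem~\ref{th:ell} gives the entire trade-off:
\[
\mathcal R_1=\mathcal R_2=\mathcal R_3=\inf_{T\text{ noisy, calibrated}}\Risk(T),
\qquad
\mathcal R_4=\mathcal R_5=\dots=\inf_{T\text{ connected}}\Risk(T).
\]
In particular, the largest dimension is $0$ if there is no noisy calibrated score, $\infty$ if there is a connected one, and $3$ otherwise.

The number three comes from Archimedes' theorem. A sphere in $\R^3$ projects to a uniform density, whose jumps let the posterior move between components of $\Oc$. From dimension four on, projection smooths too much for this to happen.

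\section{Application to Calibrated GPs}
\label{sec:gp}

Given a connected score $T$, assign to each individual the features $Z_i=\sigma G_i$, $i\ge1$, of Theorem~\ref{th:ell}(b). With independent standard normal weights $W_i$, define
\[
f=\sum_{i\ge1}2^{-i}W_iZ_i.
\]
This is a GP indexed by individuals, with covariance $\sum_i4^{-i}Z_iZ_i'$. Almost surely $\theta=(2^{-i}W_i)_i$ is a nonzero element of $\ell^2$. For such a $\theta$, the triple $(Y,S,f/\|\theta\|)$ has the law of $(Y,S,Z_1)$. So almost every sample path is exactly calibrated and has risk at most $\Risk(T)+\eta$. The same holds under any posterior that is absolutely continuous with respect to this prior.

These paths are all equally informative. Proposition~\ref{pr:ex}, whose proof also covers $v,\theta\in\ell^2$, gives calibrated GPs whose paths differ in accuracy.

\section{Examples}
\label{sec:ex}

\paragraph{Gaussian classes}
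Let $X$ be normal given each value of $(Y,S)$, with a common nonsingular covariance and affinely independent means, and let $M$ have full rank. The log-ratios of the entries of $\Pi$ are a surjective affine function of $X$. Hence $\K$ is the whole simplex and $\Oc$ is connected. The optimal risk $\mathcal R_r$ is therefore the same in all dimensions.

\paragraph{Exactly three dimensions}
Let
\[
M(u)=\frac1{16}\begin{pmatrix}5+4u&3\\3&5-4u\end{pmatrix},\qquad \det M(u)=\frac{1-u^2}{16}.
\]
Take $X=\Pi$ uniform on two balls of small radius $\delta$ in the simplex, centered at $M(\pm9/8)$. Then $M=M(0)$. Let $T$ report the ball with probability $8/9$, and a fair coin otherwise. Its posteriors are $M(\pm1)$, so it is noisy and calibrated. For small $\delta$, every rank-one matrix in $\K$ is close to $M(1)$ or $M(-1)$. No component of $\Oc$ then has $M$ in its convex hull, so no score is connected. The largest elliptical dimension is exactly three.

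\paragraph{More labels and groups}
Let $\rho\to0$ with $\lambda$ bounded below. For binary $Y$ and $S$ with correlation $\rho$, the largest normal dimension is of order $\rho^{-1}$. For three labels and three groups with $\rho_1=\rho_2=\rho$, it is only of order $\rho^{-1/2}$.

\section{Conclusions}

Calibration can be built into a linear hypothesis space despite unequal base rates. The size of that space is governed by canonical correlations for normal features and by connectedness for elliptical ones. Our constructions use the population distribution and design their own kernel, and the map from a member to its risk estimate need not be monotone. Learning such subspaces from samples, and finding them inside a prescribed RKHS, remain open.

\appendix
\section{Appendix}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{pr:ex}]
Let $\|\theta\|=1$ and $b=\theta^\top v$. The joint density of $(Y,S,\theta^\top Z)$ is proportional to
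\[
M_{ys}\sqrt{\tau_{ys}}\,
\exp\Big(-\tfrac12\tau_{ys}t^2+(2y-1)\sqrt{\tau_{y0}\tau_{y1}}\,bt-\tfrac12\tau_{y,1-s}b^2\Big).
\]
The exponent is a function of $y$ plus a function of $s$. The matrix $(M_{ys}\sqrt{\tau_{ys}})$ has cross ratio $\Omega\sqrt{1+2a}/(1+a)=1$. So the density has rank one for every $t$. For $\theta=v/\|v\|$, the conditional means have sign $2y-1$ and grow linearly in $\|v\|$, while the variances stay fixed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:no}]
Choose a $2\times2$ minor $D$ with $D(M)\ne0$. It is a quadratic form that vanishes on matrices of rank at most one. Write $D(\cdot,\cdot)$ for its bilinear form.

(a) We may assume $r=2$. Let $N_i$ be the matrix of joint probabilities at the point $z_i$. A generic direction separates the points, so $D(N_i)=0$. For each line $l$, calibration in the normal direction gives $D(\sum_{z_i\in l}N_i)=0$. Thus $D(N_i,N_j)$ sums to zero over the pairs on $l$. Each pair lies on exactly one line, so $D(M)=D(\sum_iN_i)=0$, a contradiction.

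(b) Let $N(t)$ be the joint density matrix of $(Y,S,T)$, so that $D(N(t))=0$ almost everywhere. If every $(T-c)^2$ is calibrated, then $D(N(c+u)+N(c-u))=0$ for almost all $(c,u)$. Hence $D(N(t),N(t'))=0$ for almost all $(t,t')$. Integrating gives $D(M)=0$.
\end{proof}

\subsection{A Perturbation Lemma}

A Markov kernel $e(dt\mid\Pi)$ defines a score whose joint law with $(Y,S)$ is the matrix-valued measure $\E[\Pi\,e(dt\mid\Pi)]$. The joint law of every score has this form.

\begin{lemma}\label{le}
Let Assumption~\ref{as} hold. Suppose that $e(dt\mid\Pi)\ge c\,\nu(dt)$ for a probability measure $\nu$, and that the joint law is $N(t)\nu(dt)$ with $N$ bounded. If $\int N'd\nu=M$ and $\sup\|N'-N\|<c\lambda$, then some noisy score has joint law $N'(t)\nu(dt)$.
\end{lemma}

\begin{proof}
Set
\[
e'(dt\mid\Pi)=e(dt\mid\Pi)+\big\langle\Pi,\Sigma^{-1}(N'(t)-N(t))\big\rangle\,\nu(dt).
\]
The added term has total mass zero. Since $\|\Pi\|\le1$, we have $e'\ge c'\nu$ for some $c'>0$. By the definition of $\Sigma$, the new joint law is $N'\nu$. Its marginal is at most a constant times $\nu$, so the score is noisy.
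\end{proof}

\subsection{Proof of Theorem~\ref{th:normal}}

Throughout, $Z\sim\mathcal N(0,I_r)$ and $\|\theta\|=1$.

\begin{proof}[Proof of (a)]
Fix $j$, and put $\xi=(\xi_1,\dots,\xi_j)^\top$ and $\zeta=(\zeta_1,\dots,\zeta_j)^\top$. With $h_k$ the orthonormal Hermite polynomials, let
\[
A_k(\theta)=\E[\xi(Y)h_k(\theta^\top Z)],\qquad B_k(\theta)=\E[\zeta(S)h_k(\theta^\top Z)].
\]
Conditional independence and Parseval's identity give, for every $\theta$,
\begin{equation}\label{eq:herm}
\operatorname{diag}(\rho_1,\dots,\rho_j)=\sum_{k\ge1}A_k(\theta)B_k(\theta)^\top.
\end{equation}
Let $V$ range over the $2j$ coordinates of $\xi(Y)$ and $\zeta(S)$. The Hermite expansion of $\E[V\mid Z]$ provides symmetric $k$-tensors $v_k$ with
\[
\E[Vh_k(\theta^\top Z)]=\langle v_k,\theta^{\otimes k}\rangle,\qquad \sum_k\|v_k\|^2\le1.
\]

Put $d=j(j-1)+1$ and $l=2j-1$. By enlarging $C_j$, we may assume $r\ge d$. Let $E\subset\R^r$ be a $d$-dimensional subspace with orthogonal projector $P_E$. The map $(A_1,A_3,\dots,A_{2j-3})$ from the unit sphere of $E$ to $\R^{d-1}$ is continuous and odd. By the Borsuk--Ulam theorem it has a zero. (For $j=1$ there is no condition.) At this zero, the terms of \eqref{eq:herm} with $k<l$ sum to a matrix of rank at most $j-1$. The remaining terms must therefore have operator norm at least $\rho_j$, which yields
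\begin{equation}\label{eq:tail}
\rho_j\le\frac12\sum_V\sum_{k\ge l}\|P_E^{\otimes k}v_k\|^2.
\end{equation}

Now choose $E$ uniformly at random. We claim that every symmetric tensor $v$ of order $k\ge l$ satisfies
\begin{equation}\label{eq:proj}
\E\|P_E^{\otimes k}v\|^2\le C\,r^{-j}\|v\|^2,
\end{equation}
with $C$ depending only on $j$. Dropping the last $k-l$ projections and summing over the last $k-l$ indices reduces the claim to $k=l$. A symmetric tensor is determined by its polynomial. By equivalence of norms on symmetric $l$-tensors over $\R^d$, the quantity $\|P_E^{\otimes l}v\|^2$ is thus at most a constant times the mean of $\langle v,\theta^{\otimes l}\rangle^2$ over the unit sphere of $E$. After averaging over $E$, the vector $\theta$ is uniform on the sphere of $\R^r$. For a standard normal $g\in\R^r$,
\[
\E\langle v,\theta^{\otimes l}\rangle^2=\frac{\E\langle v,g^{\otimes l}\rangle^2}{\E\|g\|^{2l}}.
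\]
The denominator is at least $r^l$. By Wick's formula, the numerator is a sum of $(2l-1)!!$ terms $\|\operatorname{tr}^iv\|^2$, where $\operatorname{tr}^i$ contracts $i\le j-1$ pairs of indices. Each term is at most $r^i\|v\|^2$ by Cauchy--Schwarz. Since $j-1-l=-j$, this proves \eqref{eq:proj}. Averaging \eqref{eq:tail} gives $\rho_j\le C_jr^{-j}$.

For the explicit bound, let $\alpha_i=\E[\xi_1(Y)\mid Z_i]$ and $\beta_i=\E[\zeta_1(S)\mid Z_i]$. Calibration gives $\E\alpha_i\beta_i=\rho_1$. The spaces of centered functions of the different $Z_i$ are orthogonal, so
\[
4r\rho_1\le\sum_{i=1}^r\E(\alpha_i+\beta_i)^2\le\E\big(\xi_1(Y)+\zeta_1(S)\big)^2=2+2\rho_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Constants here depend only on $|\mathcal Y|$ and $|\mathcal S|$. Let $u(t)=\sqrt r\sin(t^2/(2\sqrt r))$. Apply Gram--Schmidt to $1,u,\dots,u^n$ under the standard normal law, obtaining $1,\psi_1,\dots,\psi_n$. The Gram matrix is positive definite for every $r$. By dominated convergence it tends to the positive definite Gram matrix of the powers of $t^2/2$. So the coefficients of $\psi_j$, as a polynomial of degree $j$ in $u$, are bounded uniformly in $r$. Consequently $\phi_j=r^{-j/2}\psi_j$ is a trigonometric polynomial of degree $j$ in $t^2/(2\sqrt r)$ with bounded coefficients.

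Suppose that $\rho_jr^j\le\delta^2\le1$ for all $j$, and define
\[
a_y(t)=p_y\Big(1+\delta\sum_j\xi_j(y)\phi_j(t)\Big),\qquad
b_s(t)=q_s\Big(1+\sum_j\frac{\rho_jr^j}{\delta}\,\zeta_j(s)\phi_j(t)\Big).
\]
By \eqref{eq:svd}, the normal mean of $ab^\top$ is $M$. Moreover,
\[
a(t)b(t)^\top=M+\sum_{|k|\le2n}F_k\,e^{ikt^2/(2\sqrt r)},
\]
where $\|F_k\|=O(\delta)$, $F_{-k}=\overline{F_k}$, and the entries of each $F_k$ sum to zero. Define the real matrix
\[
N(z)=M+\sum_{|k|\le2n}F_k\,\big(1-ik/\sqrt r\big)^{(r-1)/2}\,e^{ik\|z\|^2/(2\sqrt r)}.
\]
Given $\theta^\top Z=t$, the variable $\|Z\|^2-t^2$ is $\chi^2_{r-1}$. Its characteristic function cancels the inserted factors, so
\begin{equation}\label{eq:post}
\E[N(Z)\mid\theta^\top Z=t]=a(t)b(t)^\top\qquad\text{for every }\theta.
\end{equation}
In particular $\E N(Z)=M$. The inserted factors have modulus $(1+k^2/r)^{(r-1)/4}\le e^{n^2}$. Hence $\sup\|N-M\|\le C\delta$ for some $C\ge1$.

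Take $\delta=\lambda/(2C)$ and $c_0=(2C)^{-2}$. Apply Lemma~\ref{le} to the kernel $e=\nu=\mathcal N(0,I_r)$, for which $c=1$ and the joint law is $M\nu$. We obtain a representation with joint law $N\nu$. It is normal because the entries of $N$ sum to one, and it is calibrated by \eqref{eq:post}. Finally, $\E[\xi_1(Y)\mid\theta^\top Z=t]=\delta\phi_1(t)$, which has variance $\delta^2/r$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $G,G'$ be independent standard normals. Let $(g_y)_{y\in\mathcal Y}$ be positive trigonometric polynomials with a common period and sum one, and take $\mathcal S=\mathcal Y$. Put
\[
a_y(w)=\E g_y(w+\sqrt2G),\qquad N_{ys}(w)=\E[g_y(w+G)g_s(w-G)].
\]
Since $G'+G$ and $G'-G$ are independent, $\E N(w+G')=a(w)a(w)^\top$.

Let $k=(r-1)/2$ and $W=(\|Z\|^2/2-k)/\sqrt k$. Given $\theta^\top Z=t$, the variable $W$ equals $w=t^2/(2\sqrt k)$ plus a standardized gamma variable. The characteristic function $\varphi_k(\omega)$ of that gamma variable tends to $e^{-\omega^2/2}$. Form $N^{(k)}$ by multiplying the coefficient of $N$ at frequency $\omega$ by $e^{-\omega^2/2}/\varphi_k(\omega)$. Then $N^{(k)}\to N$ uniformly, so $N^{(k)}$ is a positive probability matrix for large $k$. Let $X=Z$ and draw $(Y,S)$ from $N^{(k)}(W)$. The posterior given $\theta^\top Z=t$ is $a(w)a(w)^\top$, so $Z$ is calibrated.

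Set $\xi(y)=a_y'(0)/a_y(0)$ and
\[
I=\sum_y\frac{a_y'(0)^2}{a_y(0)}=\frac12\sum_y\frac{\big(\E[G\,g_y(\sqrt2G)]\big)^2}{\E g_y(\sqrt2G)}.
\]
Taking the $g_y$ to be Fej\'er approximations to the indicators of a fine partition of a long period makes $I$ arbitrarily close to $1/2$. The function $h=\sum_y\xi(y)a_y$ is Lipschitz, with $h'(0)=I$. By dominated convergence, as $r\to\infty$,
\[
\mathrm{Cov}(\xi(Y),\xi(S))=\mathrm{Var}\,h\big(G^2/(2\sqrt k)\big)\sim I^2/r,
\qquad \mathrm{Var}\,\xi(Y)=\mathrm{Var}\,\xi(S)\to I.
\]
Thus $\rho_1\ge(I-o(1))/r$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ell}}

The function $H$ is Lipschitz and positively homogeneous. A score with joint law $N(t)\nu(dt)$ therefore has risk $\int H(N)\,d\nu$.

We will also need to correct a total mass without changing ranks. Suppose that $|\mathcal Y|\le|\mathcal S|$; in the other case, multiply on the left instead. If $M'=M+O(\delta)$ with $\delta$ small, then $M'$ has a bounded right inverse $M'^{+}$, and
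\begin{equation}\label{eq:corr}
L=I+M'^{+}(M-M')\quad\text{satisfies}\quad M'L=M,\quad L=I+O(\delta).
\end{equation}

\paragraph{Reduction to finitely many values}
The law of the posterior of $T$ has compact support in $\Oc$. Partition this support into finitely many sets of diameter at most $\delta$, and discard those of probability zero. Let $w_i$ be the probability of the $i$-th set and $M_i$ a point in it. The index of the set is a noisy score with the same constant as $T$, and its posteriors are within $\delta$ of the $M_i$.

Apply \eqref{eq:corr} to $M'=\sum_iw_iM_i$, and then Lemma~\ref{le} with $N'(i)=M_iL$. For small $\delta$, this gives a finitely valued noisy calibrated score with risk $\Risk(T)+O(\delta)$. It is connected if $T$ is, because the support is compact and components of $\Oc$ are open among product laws. So in (a) and (b) we may assume that $T\in\{1,\dots,k\}$, with probabilities $w_i>0$, posteriors $M_i\in\Oc$, and kernel $e(i\mid\Pi)\ge cw_i$.

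\begin{proof}[Proof of (a)]
Let $R_0=0$ and $R_i=\Lambda^i$ for $1\le i\le k$, with $\Lambda$ large. Define
\[
D_i=\frac{w_iM_i}{2(R_i-R_{i-1})},\qquad D_{k+1}=0,\qquad N_i=2R_i(D_i-D_{i+1}).
\]
Summation by parts gives $\sum_iN_i=M$, and $N_i\to w_iM_i$ as $\Lambda\to\infty$. By Lemma~\ref{le}, some noisy score $T'$ has joint probabilities $N_i$. Let $Z=R_{T'}U$, where $U$ is an independent uniform point of the unit sphere in $\R^3$.

For each unit $\theta$, the variable $\theta^\top U$ is uniform on $[-1,1]$. So for $R_{i-1}<|t|<R_i$, the joint density of $(Y,S,\theta^\top Z)$ is $\sum_{l\ge i}N_l/(2R_l)=D_i$. Every nonzero member thus has posterior $M_i$ with probability $w_i$, exactly as $T$ does.
\end{proof}

\begin{proof}[Proof of (b)]
We arrange the posteriors along a loop, unroll the loop onto the line, and then deconvolve.

\emph{Step 1: a loop.} Components of $\Oc$ are path connected, so we can fix a closed path in $\Oc$ through all the $M_i$. Consider the matrices $\E[\Pi g(\Pi)]$, where $\E g(\Pi)=1$ and $g$ is bounded above and away from zero. They form a dense convex subset of $\K$, which must contain $\operatorname{int}\K$. The path lies in a polytope with vertices in $\operatorname{int}\K$. Triangulating it, we write each point $N$ of the path as $\E[\Pi g_N(\Pi)]$, measurably in $N$, with $c'\le g_N\le1/c'$ for a fixed $c'>0$.

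For small $\delta$, parametrize the path by a continuous $2\pi$-periodic function $\Gamma_0$ that equals $M_i$ on an arc of normalized length $(1-\delta)w_i$. Define a conditional density with respect to the uniform law on the circle by
\[
e_0(x\mid\Pi)=
\begin{cases}
g_{\Gamma_0(x)}(\Pi)&\text{off the arcs},\\[3pt]
\dfrac{(1-b(\Pi))\,e(i\mid\Pi)}{(1-\delta)w_i}&\text{on the $i$-th arc},
\end{cases}
\]
where $b(\Pi)\le\delta/c'$ is the mass assigned off the arcs. Then $e_0\ge\min(c',c/2)$, and
\[
\E[\Pi\,e_0(x\mid\Pi)]=\Gamma_0(x)+O(\delta)\quad\text{uniformly in }x.
\]
Approximate the two marginals of $\Gamma_0$ uniformly within $\delta$ by trigonometric polynomials, take their outer product, and apply \eqref{eq:corr}. The result is a trigonometric polynomial $\Gamma=\Gamma_0+O(\delta)$ that has mean $M$ and has rank one everywhere.

\emph{Step 2: unrolling.} Let $\nu$ be the probability density on $\R$ proportional to
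\[
\frac{\sin^2(x/4)}{x^2}+\frac{\cos^2(x/4)}{(x-2\pi)^2}.
\]
It lies between two positive multiples of $(1+x^2)^{-1}$, and its Fourier transform is supported in $[-\frac12,\frac12]$. Hence $x\bmod2\pi$ is uniform under $\nu$, and $e_0(x\mid\Pi)\nu(x)\,dx$ is a Markov kernel into $\R$. The function $\Phi=\nu\Gamma$ has integral $M$ and a compactly supported Fourier transform.

\emph{Step 3: deconvolution.} Let $\varphi$ be the characteristic function of $\log|G_1|$. It is smooth, with $\varphi(0)=1$. For small $\epsilon>0$, define a real function $\Phi_\epsilon$ by $\widehat\Phi_\epsilon(\omega)=\widehat\Phi(\omega)/\varphi(\epsilon\omega)$. Then $\Phi_\epsilon-\Phi=\Phi*u_\epsilon$, where $\widehat u_\epsilon$ is $1/\varphi(\epsilon\omega)-1$ times a fixed smooth cutoff equal to one on the support of $\widehat\Phi$. As $\epsilon\to0$, we have $u_\epsilon\to0$ in the Schwartz space. Since $\nu(x-t)\le C(1+t^2)\nu(x)$, it follows that $\Phi_\epsilon/\nu\to\Gamma$ uniformly. Also $\int\Phi_\epsilon=M$.

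Choose $\delta$ and then $\epsilon$ small. Lemma~\ref{le}, applied to the kernel of Step 2, gives a noisy score $V$ with joint density $\Phi_\epsilon$. Set $\sigma=e^{V/\epsilon}$. For any $r$ and any unit $\theta$,
\[
\epsilon\log|\theta^\top Z|=V+\epsilon\log|G|,
\]
where $G$ is standard normal and independent of $(Y,S,V)$. This variable has joint density $\Phi$ with $(Y,S)$, and $\Phi$ has rank one. The sign of $\theta^\top Z$ is an independent coin. Hence $\theta^\top Z$ is calibrated, and its risk is $\int H(\Gamma)\,\nu\,dx=\Risk(T)+O(\delta)$.
\end{proof}

\begin{proof}[Proof of (c)]
By passing to a four-dimensional subspace that contains the given member, we may assume that $Z=RU$ with $U$ uniform on $\mathbb S^3$. Let $N(z)$ be the posterior of $Z$, and set $N_R(u)=N(Ru)$. We assume no symmetry or continuity of $N$.

Let $g=\sum_lg_l$ be a finite sum of spherical harmonics on $\mathbb S^3$. By the Funk--Hecke formula, the measure $\E[g(U);\,\theta^\top U\in dx]$ has density
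\[
Jg(\theta,x)=\frac2\pi\sum_l\frac{\sin\big((l+1)\arccos x\big)}{l+1}\,g_l(\theta)\qquad(|x|\le1),
\]
and $Jg=0$ for $|x|>1$. This function is continuous at $x=\pm1$. The Laplace eigenvalue of $g_l$ is $(l+1)^2-1$, so for $|x|<1$,
\[
\|Jg(\cdot,x)\|_{H^1(\mathbb S^3)}\le\|g\|_2,\qquad
\|\partial_xJg(\cdot,x)\|_2\le\frac{\|g\|_2}{\sqrt{1-x^2}}.
\]
Both bounds are integrable in $x$. Therefore $J$ extends to a bounded map from $L^2(\mathbb S^3)$ to $W^{1,1}(\mathbb S^3\times\R)$. Projection of measures contracts total variation, so the extension still gives the density for almost every $\theta$.

For almost every $\theta$, the joint density of $(Y,S,\theta^\top Z)$ is thus
\[
F(\theta,t)=\E_R\big[R^{-1}JN_R(\theta,t/R)\big].
\]
The integrand has $W^{1,1}$ norm $O(1+1/R)$, and only radii $R>\delta$ contribute on $\{t>\delta\}$. Hence $F$ is locally $W^{1,1}$ on the connected manifold
\[
\mathcal D=\mathbb S^3\times(0,\operatorname{ess\,sup}R).
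\]
The sum $f$ of the entries of $F$ depends only on $t$. It is positive and locally absolutely continuous on this interval. So the posterior $F/f$ belongs to $W^{1,1}_{\mathrm{loc}}(\mathcal D)$.

Its essential range $\mathcal E$ is a compact subset of $\Oc$, and we claim that $\mathcal E$ is connected. Otherwise, split $\mathcal E$ into two disjoint nonempty compact sets. Compose $F/f$ with a smooth function that equals $0$ near one set and $1$ near the other. By the chain rule, this gives a nonconstant Sobolev function on $\mathcal D$ with zero gradient, which is impossible.

Negative values of $t$ are covered by the symmetry $(\theta,t)\mapsto(-\theta,-t)$. So for almost every $\theta$, the posterior of $\theta^\top Z$ lies in $\mathcal E$ almost surely. To reach every direction, let $O$ be a rotation. The posterior of $(O\theta)^\top Z$ has the law of $\E[N(OZ)\mid\theta^\top Z]$. This is continuous in $O$ in $L^2$, because rotations act strongly continuously on $L^2$ of a spherical law. As $\mathcal E$ is closed, the posterior of every nonzero member lies in $\mathcal E$, and hence in one component of $\Oc$.
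\end{proof}

\end{document}
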